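# EVOLUTIONARY PARETO DISTRIBUTIONS WITH AN ARBITRARY FIRST REGIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We observe i.i.d. variables whose law is Pareto with index $\beta$ above an unknown point $x_1$ and arbitrary below it. The number of tail observations is selected as a change point of the Pareto quantile plot. For every such law, the resulting Hill estimator is asymptotically equivalent to the one which knows $x_1$, provided that the sample size $n$ avoids a set of logarithmic density zero depending on the law. The sum of $1/n$ over this set can be made to grow arbitrarily slowly, and no estimator makes it finite for every law. We then determine which assumptions on the first regime remove the exceptional sample sizes. Among compact, convex, translation invariant smoothness classes with a mild stability property, efficient estimation of $\beta$ at every law is possible if and only if the class is quasi-analytic. The same condition decides whether $x_1$ can be estimated at some rate, and whether a consistent estimator of $x_1$ can give a $\sqrt n$-consistent Hill estimator.

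**Keywords:** Change point; Threshold selection; Hill estimator; Efficiency; Quasi-analytic class

## 1. Introduction

This paper is concerned with $n$ independent positive variables $X_1,\dots,X_n$ whose distribution function satisfies

$$1-F(x)=p\,(x_1/x)^{\beta},\qquad x\ge x_1, \tag{1}$$

with $\beta>0$ and $0<p\le1$. Here $x_1$ is the smallest point from which such a formula holds, and nothing is assumed below $x_1$. We call $\mathcal P$ the set of these laws. If $x_1$ were known, one would use the maximum likelihood estimator

$$\beta_n^*=\frac{\sum_i 1_{\{X_i>x_1\}}}{\sum_i\log^+(X_i/x_1)},\qquad\text{for which}\quad \sqrt n(\beta_n^*-\beta)\to\mathcal N(0,\beta^2/p).$$

An estimator $T_n$ is called *efficient* at $F$ if $\sqrt n(T_n-\beta_n^*)\to0$ in probability.

Picard and Tribouley [20] proposed to choose the number of tail observations by estimating $x_1$ as a change point. They studied a Pareto first regime, and announced a much broader first regime as the next step. We determine how far this programme can be carried.

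Without any assumption on the first regime, a change point rule is efficient at almost all sample sizes, in the sense of logarithmic density (Theorem 2). The underlying normal approximation is uniform over first regimes, and it also covers tails which approach the Pareto form very quickly without reaching it (Theorem 1). The exceptional sample sizes cannot be removed, whatever the estimator (Theorem 3). For the smoothness classes described in Section 3, they can be removed exactly when the class is quasi-analytic (Theorem 4). In particular, it is not enough that the first regime be monotone or infinitely differentiable.

Model (1) goes back to Hill [14], and it is the setting of the minimum distance method of Clauset, Shalizi and Newman [7]. That method estimates $\beta$ consistently [3]. However, Drees, Janßen, Resnick and Wang [9] found a non-normal limit, with a variance which they evaluate at about 88% above that of $\beta_n^*$ for a pure Pareto law. The rules of [8,10,13] are asymptotically optimal under a second order condition, which excludes (1). Methods based on the principle of Lepski [18] need much less [5,6,11,16], and Grama and Spokoiny [11] build theirs from tests against two-regime Pareto laws. Their error bounds contain logarithmic or iterated logarithmic factors and do not provide limit laws. See [2] for a recent survey.

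Several of our tools are borrowed. Reading the threshold on the quantile plot is classical [1], and our band is in the spirit of [10,18]. The conflict between consistent selection and good *maximal* risk is the Hodges phenomenon [17,24]. We transfer it to a single fixed law by a category argument, a type of reasoning used in estimation at least since [15]. We also use the uniqueness argument of Blyth [4] and Hájek [12]. Non-existence of efficient estimators was conjectured by Nguyen and Matias [19] in a related multiple testing model, which is not treated here.

The distributional results are asymptotic, and the exceptional set is not observable. We claim nothing for tails whose distance to the Pareto form decreases only like a power.

## 2. Study of the change point of the quantile plot

Put $Y_i=\log X_i$, with order statistics $Y_{(1)}\ge\dots\ge Y_{(n)}$, and let

$$H_k=\frac1k\sum_{i=1}^k\big(Y_{(i)}-Y_{(k+1)}\big).$$

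The procedure uses a nondecreasing tolerance $\lambda_n$ and a nonincreasing margin $\varepsilon_n$ such that

$$2\le\lambda_n\le2+\tfrac12\log n,\qquad 0<\varepsilon_n\le\tfrac12,\qquad \lambda_n^2\varepsilon_n\to\infty. \tag{2}$$

Unless stated otherwise, $\varepsilon_n\to0$. The *default tuning* is $\lambda_n=2+\frac12\log n$ and $\varepsilon_n=1/(2+\log\lambda_n)$.

Let $i_n=\lceil ne^{-\lambda_n}\rceil$. Let $\tilde k$ be the largest $k\le n$ for which there are real numbers $a,c$ with

$$\big|Y_{(i)}-a-c\log(n/i)\big|\le\lambda_n/\sqrt i\qquad\text{for all } i_n\le i\le k. \tag{3}$$

Thus $\tilde k$ is the point at which the quantile plot stops being straight. We step back from it and set

$$\hat k=\lfloor(1-\varepsilon_n)\tilde k\rfloor,\qquad \hat x_1=\exp Y_{(\hat k+1)},\qquad \hat\beta=1/H_{\hat k}. \tag{4}$$

Undefined ratios may be given any value.

In this section $F$ is any law on $(0,\infty)$, and $\beta=1/\gamma$ is a positive number, to be thought of as its tail index. Let $S(y)=\mathbb P(Y_1>y)$ and $Q(t)=\inf\{y:S(y)\le t\}$. We measure the distance between the upper fraction $q$ of the law and a Pareto tail by

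$$\Delta(q)=\inf_{a}\ \sup_{0<t<q}\sqrt t\,\big|Q(t)+\gamma\log t-a\big|,\qquad 0<q\le1 .$$

Let $q(d)=\sup\{q:\Delta(q)\le d\}$, with $\sup\emptyset=0$, and

$$p_n=q\Big(\frac1{\lambda_n\sqrt n}\Big),\qquad p_n^+=q\Big(\frac{\lambda_n^2}{\sqrt n}\Big).$$

On the upper fraction $p_n$, the departure from the Pareto form is negligible with respect to the sampling noise. Beyond $p_n^+$ it is much larger than the noise. The *exceptional set* consists of the sample sizes for which these two fractions are not close:

$$\mathcal E=\mathcal E(F,\beta)=\{n:\ p_n^+>(1+\varepsilon_n/2)\,p_n\}.$$

**THEOREM 1.** – *For every $(F,\beta)$ and every $N$,*

$$\sum_{n\in\mathcal E,\ n\le N}\frac1n\ \le\ \frac{24\log\lambda_N}{\varepsilon_N}\,\log\frac1{p_N}. \tag{5}$$

*Moreover, fix $B\ge1$. Let $n\to\infty$ along any sequence, with $(F,\beta)$ allowed to depend on $n$, in such a way that $\beta\in[1/B,B]$, $p_n\ge e^{-\lambda_n/2}$ and $n\notin\mathcal E(F,\beta)$. Then*

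$$\frac{\hat k}{np_n}\to1\ \text{ in probability},\qquad \sqrt{\hat k}\,\Big(\frac{\hat\beta}{\beta}-1\Big)\to\mathcal N(0,1).$$

**COROLLARY 1.** – *Take the default tuning. Let $\mathcal G$ be a class of pairs $(F,\beta)$ with $\beta\in[1/B,B]$ and $\sup_{\mathcal G}\log(1/p_n)=O((\log n)^\nu)$ for some $0\le\nu<1$. Then, $\Phi$ being the standard normal distribution function,*

$$\sup_{\mathcal G}\ \frac1{\log N}\sum_{n\le N}\frac1n\ \sup_x\Big|\mathbb P\Big(\sqrt{\hat k}\,(\hat\beta/\beta-1)\le x\Big)-\Phi(x)\Big|\longrightarrow0 .$$

Under (1) we have $p_n\ge p$. So $\mathcal G$ may consist of all laws of $\mathcal P$ with $p\ge1/B$ and $\beta\in[1/B,B]$. In logarithmic mean, the usual interval $\hat\beta(1\pm z/\sqrt{\hat k})$ therefore has its nominal level uniformly over all first regimes.

## 3. Estimation

We return to model (1). For $\pi_n\to0$, let $V_n$ be the value at risk defined by $1-F(V_n)=\pi_n$. Its Weissman estimator [23] is $\hat V_n=\hat x_1(\hat k/(n\pi_n))^{1/\hat\beta}$.

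**THEOREM 2.** – *Let $F$ be any law of $\mathcal P$.*

*(a) Along all sample sizes, $\hat x_1\to x_1$ in probability and $\hat\beta-\beta=O_P(\lambda_n/\sqrt n)$.*

*(b) The set $\mathcal E$ satisfies (5) with $p$ in place of $p_N$. As $n\to\infty$ outside $\mathcal E$,*

$$\sqrt n(\hat\beta-\beta_n^*)\to0\ \text{ in probability},\qquad \frac{\sqrt n}{\log(1/\pi_n)}\log\frac{\hat V_n}{V_n}\to\mathcal N\Big(0,\frac1{p\beta^2}\Big).$$

*(c) If the margin is instead a constant $\varepsilon$, then along all sample sizes*
$$\sqrt n(\hat\beta-\beta)\to\mathcal N\big(0,\beta^2/((1-\varepsilon)p)\big).$$

With the default tuning, the sum in (5) is $O((\log\log N)^2)$, against about $\log N$ for all integers. With $\varepsilon_n=1/\lambda_n$ and $\lambda_n$ increasing slowly enough, it is $o(\omega_N)$ for every $F\in\mathcal P$, where $\omega_N\to\infty$ is any prescribed sequence.

We now show that this sum cannot be made bounded, that $\lambda_n$ cannot be dropped from (a), and that $\varepsilon$ cannot be dropped from (c). This remains so under strong assumptions on the first regime.

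A set $K$ of continuous functions on $\mathbb R$ is called a *smoothness class* if it has the following properties.

- **(K1)** $K$ is convex, contains $0$, is invariant under translations, and is compact for locally uniform convergence.
- **(K2)** If $v\in K$ equals a constant $c$ on an interval $[y_0,y_1]$, $y_0<y_1$, then some nonzero multiple of $(v-c)^21_{(-\infty,y_0]}$ belongs to $K$.

We call $K$ *quasi-analytic* if every $v\in K$ which is constant on an interval $[y_0,y_1]$, $y_0<y_1$, is constant on $(-\infty,y_1]$.

Let $\mathcal P(K)\subset\mathcal P$ be the set of laws on $[1,\infty)$ for which $\log X$ has a positive hazard rate of the form

$$h(y)=\alpha(y)1_{\{0\le y<u\}}+\beta\,1_{\{y\ge u\}},\qquad \alpha=c+\mu v,$$

with $u\ge0$, $c\in\mathbb R$, $\mu\ge0$ and $v\in K$. The function $\alpha$ is the local Pareto index of the first regime. The choice $K=\{0\}$ gives the two-regime laws of [20].

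We say that $T_n$ *breaks down* at $F$ if, for every $M$,

$$\limsup_{n\to\infty}\ \frac1n\sum_{m\le n}\mathbb P\big(\sqrt m\,|T_m-\beta|>M\big)=1 .$$

This is a strong failure of $\sqrt n$-consistency at one fixed law.

A *loss* is an even, lower semicontinuous function $\ell$ of at most polynomial growth, with $\ell(0)=0$, nondecreasing on $[0,\infty)$ and not constant on $(0,\infty)$. Examples are $x^2$ and $1_{\{|x|>z\}}$ with $z>0$. The letter $Z$ denotes a standard normal variable.

**THEOREM 3.** – *Let $K$ be a smoothness class which is not quasi-analytic.*

*(a) If an estimator of $x_1$ is consistent at every law of $\mathcal P(K)$, then the Hill estimator obtained by substituting it for $x_1$ in $\beta_n^*$ breaks down at some law of $\mathcal P(K)$.*

*(b) No estimator is efficient at every $F\in\mathcal P(K)$, even if a set of sample sizes of natural density zero, depending on $F$, is discarded.*

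*(c) For every estimator $T_n$ and every loss $\ell$, there are $F\in\mathcal P(K)$ and $\kappa\in(0,1)$ such that*

$$\limsup_{n\to\infty}\ \mathbb E\,\ell\big(\kappa\sqrt{np}\,(T_n-\beta)/\beta\big)>\mathbb E\,\ell(Z).$$

These conclusions hold a fortiori for $\mathcal P$. A set over which $\sum1/n$ converges has natural density zero, so (b) excludes a bounded sum in (5). Part (c) concerns arbitrary estimators, without any regularity requirement.

**THEOREM 4.** – *Let $K$ be a smoothness class and let $z>0$. The following are equivalent, each of (b)–(f) being required of one procedure at every $F\in\mathcal P(K)$.*

*(a) $K$ is quasi-analytic.*

*(b) For a suitable margin $\varepsilon_n\to0$, the estimator $\hat\beta$ is efficient along all sample sizes.*

*(c) Some estimator of $x_1$ has error $O_P(r_n)$, for a sequence $r_n\to0$ not depending on $F$.*

*(d) Some consistent estimator of $x_1$ gives a $\sqrt n$-consistent Hill estimator.*

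*(e) Some estimator satisfies $\sqrt n(T_n-\beta)\to\mathcal N(0,\beta^2/p)$.*

*(f) Some confidence interval for $\beta$ has asymptotic coverage at least $\mathbb P(|Z|\le z)$ and length at most $(2z+o_P(1))\beta/\sqrt{np}$.*

### 3.1. Examples

*Hölder and monotone first regimes.* The unit ball of a Hölder space of any order is a smoothness class. So is the set of its nonincreasing members, or of its nondecreasing members. None of these classes is quasi-analytic.

*Infinitely differentiable first regimes.* Let $M_0=1$, let $M_j/j!$ be log-convex, and put

$$K=\Big\{v\in C^\infty(\mathbb R):\ \sum_{j\ge0}\|v^{(j)}\|_\infty/M_j\le1\Big\}.$$

Property (K1) follows from Ascoli's theorem. By Leibniz' formula the norm defining $K$ is submultiplicative, which gives (K2).

Consider the functions whose derivatives satisfy $\|v^{(j)}\|_\infty\le C^{j+1}M_j$ for some $C$. By the Denjoy–Carleman theorem [21, Theorems 19.10 and 19.11], they are determined by their derivatives at one point if $\sum M_{j-1}/M_j=\infty$. Otherwise they include a nonzero compactly supported function, which belongs to $K$ after dilation and scaling. Hence efficient estimation throughout $\mathcal P(K)$ is possible if and only if

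$$\sum_j M_{j-1}/M_j=\infty .$$

For $M_j=j!\,(\log(e+j))^{aj}$, $a\ge0$, this means $a\le1$.

*Tails without an exact threshold.* Suppose that $S(y)=Ae^{-\beta y}\big(1+O(\exp(-y^{1/\nu}))\big)$ with $0<\nu<1$. Inverting this relation gives, for some $c>0$,

$$Q(t)=\gamma\log(A/t)+O\big(\exp(-c(\log(1/t))^{1/\nu})\big).$$

Therefore $\log(1/p_n)=O((\log n)^\nu)$, and Corollary 1 applies. Mixtures of a Pareto law with a lognormal, gamma or Weibull law are of this type.

## 4. Proofs

### 4.1. Proof of Theorem 1

The proof has a probabilistic part, Proposition 1 of Section 4.2, and a deterministic part, the bound (5), which is established in Section 4.3.

We write $Y_{(i)}=Q(U_{(i)})$, where $U_{(1)}<\dots<U_{(n)}$ are the order statistics of a uniform sample and $U_{(n+1)}=1$. By Rényi's representation, the variables $\xi_i=i\log(U_{(i+1)}/U_{(i)})$ are independent standard exponentials, and

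$$H_k^0:=\frac1k\sum_{i\le k}\log\frac{U_{(k+1)}}{U_{(i)}}=\frac{\xi_1+\dots+\xi_k}{k}.$$

Under the assumptions of the theorem, Proposition 1 gives $\hat k/(np_n)\to1$ and $\sqrt{\hat k}\,(H_{\hat k}-\gamma H^0_{\hat k})\to0$ in probability. Since $np_n\to\infty$, Anscombe's theorem shows that $\sqrt{\hat k}\,(H^0_{\hat k}-1)\to\mathcal N(0,1)$. We conclude because $\hat\beta/\beta=\gamma/H_{\hat k}$.

In Corollary 1, the condition $p_n\ge e^{-\lambda_n/2}$ holds on the whole of $\mathcal G$ for large $n$. The Kolmogorov distances with $n\notin\mathcal E$ thus tend to zero uniformly. By (5), the remaining terms have total weight $O((\log\log N)^2(\log N)^\nu)=o(\log N)$. ∎

### 4.2. Localization of the change point

Here the margin need only satisfy (2), and $(F,\beta)$ may depend on $n$. The constants $C$ depend only on $B$. Put $\eta_n=\lambda_n^{-2}$, so that $\eta_n=o(\varepsilon_n)$. By the definition of $p_n$, we can choose $a$ such that $r(t)=Q(t)+\gamma\log t-a$ satisfies

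$$\sqrt t\,|r(t)|\le\frac2{\lambda_n\sqrt n}\qquad\text{for } t<(1-\eta_n)p_n. \tag{6}$$

**PROPOSITION 1.** – *Assume that $\beta\in[1/B,B]$, $p_n\ge e^{-\lambda_n/2}$ and $p_n^+\le2p_n$. With probability tending to one,*

$$(1-3\eta_n)np_n\le\tilde k\le(1+\eta_n)np_n^+ \tag{7}$$

*and*

$$\sqrt t\,|r(t)|\le C\lambda_n/\sqrt n\qquad\text{for } t\le U_{(\tilde k)}. \tag{8}$$

*Furthermore, $\sqrt{\hat k}\,(H_{\hat k}-\gamma H^0_{\hat k})=O_P(\lambda_n)$. If $n\notin\mathcal E$, this quantity is $O_P(1/\lambda_n)$, and $U_{(\hat k+1)}<(1-\eta_n)p_n$ with probability tending to one.*

*Proof of Proposition 1.* – Write $U_{(i)}=G_i/G_{n+1}$, where the $G_i$ are partial sums of standard exponentials. The Hájek–Rényi inequality gives

$$\mathbb P\Big(\max_{i_n\le i\le n+1}|G_i-i|/\sqrt i>x\Big)\le(\lambda_n+2)/x^2 .$$

Since $i_n\ge e^{-2}\sqrt n$, the event

$$\big|\log(nU_{(i)}/i)\big|\le\lambda_n^{3/4}/\sqrt i\qquad\text{for all } i_n\le i\le n \tag{9}$$

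has probability tending to one. We work on this event, with $n$ large. Then $nU_{(i)}/i=1+o(\eta_n)$ uniformly in $i\ge i_n$. Note also that $np_n/i_n\to\infty$, that $\eta_nnp_n\to\infty$, and that

$$Y_{(i)}-a-\gamma\log(n/i)=r(U_{(i)})-\gamma\log(nU_{(i)}/i). \tag{10}$$

*Lower bound on $\tilde k$.* For $i_n\le i\le(1-2\eta_n)np_n$ we have $U_{(i)}<(1-\eta_n)p_n$. By (6) and (9), the modulus of (10) is at most

$$(3/\lambda_n+B\lambda_n^{3/4})/\sqrt i\le\lambda_n/\sqrt i .$$

So the line $a+\gamma\log(n/i)$ satisfies (3) on this range. This gives the lower bound in (7).

*Upper bound on $\tilde k$.* Let $k'=\min(\tilde k,\lfloor3np_n\rfloor)$ and $j=\lfloor np_n/4\rfloor$. Take a line which satisfies (3) up to $\tilde k$. At $i=j$ and $i=2j$, it differs from $a+\gamma\log(n/i)$ by at most $2\lambda_n/\sqrt i$. The difference is affine in $\log i$, so it is at most $C\lambda_n/\sqrt{np_n}$ for $j\le i\le3np_n$. By (9) and (10),

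$$|r(U_{(i)})|\le C\lambda_n/\sqrt{np_n},\qquad j\le i\le k' .$$

The function $Q$ is monotone, and $\log(U_{(i+1)}/U_{(i)})\le C\lambda_n/\sqrt{np_n}$ for $j\le i<k'$ by (9). Hence a bound of the same form holds for $|r(t)|$ on all of $[U_{(j)},U_{(k')}]$. Together with (6) and $U_{(k')}\le4p_n$, this gives (8) with $k'$ in place of $\tilde k$.

Consequently $\Delta(U_{(k')})\le\lambda_n^2/\sqrt n$, so that $U_{(k')}\le p_n^+$. Thus

$$k'\le(1+\eta_n)np_n^+<\lfloor3np_n\rfloor .$$

It follows that $k'=\tilde k$, and (7) and (8) are proved.

*The Hill statistic.* We have $H_k-\gamma H_k^0=k^{-1}\sum_{i\le k}r(U_{(i)})-r(U_{(k+1)})$. If $\sqrt t\,|r(t)|\le d$ for $t\le U_{(\hat k+1)}$, then

$$|H_{\hat k}-\gamma H_{\hat k}^0|\le\frac{2d}{\hat k}\sum_{i=1}^nU_{(i)}^{-1/2}1_{\{U_{(i)}\le4p_n\}} .$$

The sum has expectation at most $4n\sqrt{p_n}$, and $\hat k\ge np_n/4$. Therefore

$$\sqrt{\hat k}\,(H_{\hat k}-\gamma H^0_{\hat k})=O_P(d\sqrt n).$$

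Since $\hat k+1\le\tilde k$, (8) allows us to take $d=C\lambda_n/\sqrt n$. If $n\notin\mathcal E$, then

$$\hat k+1\le(1-\varepsilon_n)(1+\eta_n)(1+\varepsilon_n/2)np_n+1\le(1-2\eta_n)np_n .$$

In that case $U_{(\hat k+1)}<(1-\eta_n)p_n$, and (6) allows us to take $d=2/(\lambda_n\sqrt n)$. ∎

### 4.3. Size of the exceptional set

We prove (5) by the familiar observation that a bounded monotone function has large increments at few scales. We may assume $p_N>0$. The function

$$\Theta(x)=\min\{-\log q(e^{-x}),\ \log(1/p_N)\}$$

is nonnegative and nondecreasing. Its Stieltjes measure $d\Theta$ has total mass at most $\log(1/p_N)$. Put

$$I_n=\big[\tfrac12\log n-2\log\lambda_n,\ \tfrac12\log n+\log\lambda_n\big].$$

For $n\le N$ we have $p_n\ge p_N$. If in addition $n\in\mathcal E$, then

$$d\Theta(I_n)\ge\log(p_n^+/p_n)\ge\log(1+\varepsilon_n/2)\ge\varepsilon_N/3 .$$

For a given $x$, the integers $n\le N$ with $x\in I_n$ have their logarithms in an interval of length $6\log\lambda_N$. The sum of their reciprocals is at most $1+6\log\lambda_N\le8\log\lambda_N$. Hence

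$$\frac{\varepsilon_N}3\sum_{n\in\mathcal E,\,n\le N}\frac1n\ \le\ \int\sum_{n\le N}\frac{1_{I_n}(x)}n\,d\Theta(x)\ \le\ 8\log\lambda_N\,\log\frac1{p_N}. \qquad∎$$

### 4.4. Proof of Theorem 2

Let $\tau=\log x_1$ and $a_0=\tau+\gamma\log p$. Then $Q(t)=a_0-\gamma\log t$ for $t<p$, so $\Delta(p)=0$. If $\Delta(q)$ vanished for some $q>p$, then $Q(t)+\gamma\log t$ would be constant on $(0,q)$, contradicting the minimality of $x_1$. Hence $q(d)\downarrow p$ as $d\downarrow0$.

It follows that $p\le p_n\le p_n^+\to p$. This gives the bound on $\mathcal E$. It also shows that Proposition 1 applies for all large $n$, with $\tilde k/n\to p$ in probability.

(a) The bound on $\hat\beta-\beta$ follows from Proposition 1 and Anscombe's theorem. By (6) at $t=p/2$, we have $a-a_0=o(n^{-1/2})$. Then (8) gives

$$\log\hat x_1-\tau=\gamma\log\big(p/U_{(\hat k+1)}\big)+O_P(\lambda_n/\sqrt n), \tag{11}$$

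which tends to zero in probability.

(b) Let $n_2$ be the number of observations above $x_1$. Then

$$1/\beta_n^*=\gamma H^0_{n_2}-\gamma\log(U_{(n_2+1)}/p)=\gamma H^0_{n_2}+O_P(1/n).$$

Both $n_2$ and $\hat k$ are $np(1+o_P(1))$. By Kolmogorov's maximal inequality, $H^0_{\hat k}-H^0_{n_2}=o_P(n^{-1/2})$. Outside $\mathcal E$, Proposition 1 then yields $H_{\hat k}-1/\beta_n^*=o_P(n^{-1/2})$, which is the first assertion.

For the second, $\log V_n=a_0-\gamma\log\pi_n$ for large $n$, so that

$$\log\frac{\hat V_n}{V_n}=\Big[a-a_0+r(U_{(\hat k+1)})-\gamma\log\frac{nU_{(\hat k+1)}}{\hat k}\Big]+(H_{\hat k}-\gamma)\log\frac{\hat k}{n\pi_n}.$$

Outside $\mathcal E$ the bracket is $O_P(n^{-1/2})$, by (6) and because $\max_i|U_{(i)}-i/n|=O_P(n^{-1/2})$. The last term gives the stated limit.

(c) With a constant margin, $\mathcal E$ is finite and $\hat k/n\to(1-\varepsilon)p$. We conclude as in Section 4.1. ∎

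### 4.5. Proof of Theorem 3

#### 4.5.1. A compact family of laws

By (K1), $K$ is uniformly bounded. Multiplying $K$ by a positive constant does not change $\mathcal P(K)$, so we assume $|v|\le1$ for all $v\in K$.

Since $K$ is not quasi-analytic, (K2) provides a nonzero $w\in K$ of constant sign which vanishes on a right half-line. After translation, $\sup\{y:w(y)\ne0\}=0$. Put $w_b=w(\cdot-b)$ and

$$K_b=\{v\in K:v=0\text{ on }[b,\infty)\},\qquad \bar K=\overline{\textstyle\bigcup_{0<b<1}K_b},\qquad \Sigma=[2,3]\times\bar K .$$

The set $\bar K$ is compact and convex, and it contains $w_1$.

For $s=(\beta,v)\in\Sigma$, let $F_s$ be the law under which $Y\ge0$ has hazard rate $h_s=\beta+v\in[1,4]$. It belongs to $\mathcal P(K)$ and has tail index $\beta$. Its density at each point is continuous in $s$.

Fix an estimator $T_n$. By Fatou's lemma, the sets

$$O_M=\bigcup_{n\ge M}\Big\{s:\ \frac1n\sum_{m\le n}\mathbb P_s\big(\sqrt m\,|T_m-\beta|>M\big)>1-\frac1M\Big\},\qquad M=1,2,\dots,$$

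are open in $\Sigma$. At every point of their intersection, $T_n$ breaks down. By Baire's theorem, this intersection is dense as soon as every $O_M$ is dense.

Let $S_n$ be the empirical survival function of the $Y_i$. The Hill estimator at the threshold $e^y$ and its limit are

$$\beta_n(y)=S_n(y)\Big/\int_y^\infty S_n,\qquad \beta_F(y)=S(y)\Big/\int_y^\infty S .$$

For $F\in\mathcal P$ and $J=[y_0,y_1]$,

$$\sqrt n\,\sup_{y\in J}|\beta_n(y)-\beta_F(y)|=O_P(1). \tag{12}$$

Indeed, $\sqrt n\,\|S_n-S\|_\infty=O_P(1)$ uniformly in $F$. For $y\in J$,

$$\Big|\int_y^\infty(S_n-S)\Big|\le(y_1-y_0)\|S_n-S\|_\infty+\Big|\frac1n\sum_i(Y_i-y_1)_+-\mathbb E(Y_1-y_1)_+\Big|,$$

and Chebyshev's inequality applies to the last term. Finally, $\int_y^\infty S$ is bounded below on $J$. All these bounds, and hence (12), are uniform over the laws $F_s$.

The proofs of the next two lemmas are postponed to Section 4.5.5.

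**LEMMA 1.** – *Let $s=(\beta,v)\in\Sigma$ and $J=[y_0,y_1]\subset[0,1)$, possibly a single point. Suppose that at each point of $[y_0,\infty)$ the function $v$ vanishes or has the sign of $w$. Put*

$$A_m=\{|T_m-\beta_m(y)|>m^{-1/2}\text{ for all }y\in J\}.$$

*If $n^{-1}\sum_{m\le n}\mathbb P_s(A_m)\to0$, then $s$ lies in the closure of every $O_M$.*

**LEMMA 2.** – *Let $\ell$ be a loss, with $\ell(\pm\infty)=\sup\ell$. Let $(L,Z)$ be a random pair with $L\in[-\infty,\infty]$ and $Z$ standard normal. If*
$$\mathbb E\big[\ell(L-t)e^{tZ-t^2/2}\big]\le\mathbb E\,\ell(Z)\qquad\text{for all real }t,$$
*then $L=Z$ almost surely.*

#### 4.5.2. Parts (a) and (b)

Consider the points

$$s=(\beta,(1-\delta)v_0+\delta w_b),\qquad v_0\in K_{b_0},\quad 0<b_0<b<1,\quad 0<\delta<1 .$$

They are dense in $\Sigma$. On $[b_0,\infty)$ the hazard rate is $\beta+\delta w_b$, so that $\log x_1=b$.

In case (a), let $T_n$ be the Hill estimator at the estimated threshold, and let $J\subset(b_0,1)$ be a compact interval with $b$ in its interior. Consistency gives $\mathbb P_s(A_m)\to0$.

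In case (b), suppose that $T_n$ has the property in question, and take $J=\{b\}$. Then $\mathbb P_s(A_m)\to0$ outside a set of density zero, hence in arithmetic mean.

In both cases Lemma 1 shows that every $O_M$ is dense. So $T_n$ breaks down at some $F_s$. This is assertion (a). In case (b) it contradicts the property assumed at $F_s$.

#### 4.5.3. Expansion of the likelihood ratio

Fix $s\in\Sigma$ and write $h=h_s$. For a bounded function $f$ on $[0,\infty)$, put

$$Df(y)=\frac{f(y)}{h(y)}-\int_0^yf,\qquad \|f\|^2=\mathbb E_s\Big(\frac{f(Y_1)}{h(Y_1)}\Big)^2 .$$

The density of $Y_1$ is $hS$. Integration by parts gives $\mathbb E_sDf(Y_1)=0$ and $\mathbb E_s(Df(Y_1))^2=\|f\|^2$.

Suppose that $\|f_n-f\|\to0$ and $\sup|f_n|=O(\log n)$. Let $\Gamma_n(t)$ be the likelihood ratio of the sample for the hazard rate $h+tf_n/\sqrt n$ against $h$. Then

$$\log\Gamma_n(t)=\sum_{i=1}^n\Big[\log\Big(1+\frac{tf_n(Y_i)}{\sqrt n\,h(Y_i)}\Big)-\frac t{\sqrt n}\int_0^{Y_i}f_n\Big].$$

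Expand the logarithm. The cubic remainder is $O(n^{-1/2}\log^3n)$, and the quadratic term has variance $O(n^{-1}\log^4n)$. Replacing $f_n$ by $f$ in the linear term produces a centred error of variance $t^2\|f_n-f\|^2$. Hence, under $\mathbb P_s$,

$$\log\Gamma_n(t)=\frac t{\sqrt n}\sum_{i=1}^nDf(Y_i)-\frac{t^2}2\|f\|^2+o_P(1). \tag{13}$$

#### 4.5.4. Part (c)

Put $R=\mathbb E\,\ell(Z)$. Suppose that the upper limit in (c) is at most $R$ for every $F_s$ and every $\kappa\in(0,1)$. We show that every nonempty open set $W\subset\Sigma$ meets every $O_M$. Then $T_n$ breaks down at some $F_s$. At that law the upper limit is at least $\sup\ell>R$, which is a contradiction.

**1.** *We find a point of $W$ at which the risk bound is locally uniform.* The set $W$ contains some $(\beta_0,v_0)$ with $2<\beta_0<3$, $v_0\in K_b$ and $0<b<1$. Let $(b_j)_{j\ge1}$ be dense in $(0,b)$. For $\zeta\in\ell^\infty$ with $0<\inf\zeta_j\le\sup\zeta_j<1$, put

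$$v_\zeta=(1-\delta)v_0+\delta\sum_j2^{-j}\zeta_jw_{b_j}\in K_b .$$

For $\delta$ small, all the points $(\beta,v_\zeta)$ with $|\beta-\beta_0|<\delta$ lie in $W$. The pairs $(\beta,\zeta)$ form an open subset $\Sigma'$ of a Banach space, mapped continuously into $W$. We denote its points by $s$ as well. Put

$$\sigma(s)^2=\frac{\beta^2}{\mathbb P_s(Y_1>b)}\ge\frac{\beta^2}p,\qquad R_n(s,\kappa)=\mathbb E_s\,\ell\big(\kappa\sqrt n(T_n-\beta)/\sigma(s)\big).$$

The function $\sigma$ is continuous, and $R_n(\cdot,\kappa)$ is lower semicontinuous by Fatou's lemma. For each $j\ge2$, the closed sets

$$\{s\in\Sigma':\ R_n(s,1-1/j)\le R+1/j\text{ for all }n\ge N\},\qquad N\ge1,$$

cover $\Sigma'$. By Baire's theorem, the union of their interiors is dense, and some $s$ belongs to this union for every $j$. We fix this $s$ and write $\sigma=\sigma(s)$. Since $R_n$ is nondecreasing in $\kappa$,

$$\limsup_n R_n(s_n,\kappa)\le R\qquad\text{whenever }\kappa<1\text{ and }s_n\to s\text{ in }\Sigma'. \tag{14}$$

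**2.** *We approach the least favourable direction.* Titchmarsh's theorem [22] states that if the convolution of two integrable functions vanishes on $[0,b]$, then they vanish almost everywhere on intervals $[0,b']$ and $[0,b'']$ with $b'+b''\ge b$.

Let $g\in L^2(0,b)$ be orthogonal to every $w_{b_j}$. By continuity, $\int_0^xg(y)w(y-x)\,dy=0$ for all $x\in[0,b]$. The function $x\mapsto w(-x)$ does not vanish identically on any interval $[0,b'']$ with $b''>0$, so $g=0$. Thus the $w_{b_j}$ span a dense subspace of $L^2(0,b)$.

Choose finite linear combinations $g_n=\sum_j2^{-j}c_{n,j}w_{b_j}$ converging to $1$ in $L^2(0,b)$. By repeating terms, we may assume $\sup_j|c_{n,j}|=O(\log n)$. Put

$$f_n=\sigma(1-g_n),\qquad f=\sigma1_{(b,\infty)} .$$

Then $\|f_n-f\|\to0$ and $\|f\|=1$. For fixed $t$ and large $n$, the function $h_s+tf_n/\sqrt n$ is the hazard rate of a point $s_n\in\Sigma'$. Its tail index is $\beta+t\sigma/\sqrt n$, and $s_n\to s$.

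By (13), $\log\Gamma_n(t)=tZ_n-t^2/2+o_P(1)$, where

$$Z_n=\sigma\sqrt n\Big(\frac{S_n(b)}\beta-\int_b^\infty S_n\Big)=\frac{\sqrt n\,(\beta_n(b)-\beta)}\sigma+o_P(1)\ \to\ \mathcal N(0,1).$$

**3.** *We identify $T_n$ at $s$.* Put $L_n=\sqrt n(T_n-\beta)/\sigma$. Let $(L,Z)$ be any subsequential limit in law of $(L_n,Z_n)$ under $\mathbb P_s$, in $[-\infty,\infty]\times\mathbb R$. We have

$$R_n(s_n,\kappa)=\mathbb E_s\Big[\ell\Big(\kappa(L_n-t)\frac\sigma{\sigma(s_n)}\Big)\Gamma_n(t)\Big].$$

By lower semicontinuity and (14), $\mathbb E[\ell(\kappa(L-t))e^{tZ-t^2/2}]\le R$. Let $\kappa\uparrow1$ and apply Lemma 2. We obtain $L=Z$.

Therefore $\sqrt n(T_n-\beta_n(b))\to0$ in $\mathbb P_s$-probability. Since $v_\zeta=0$ on $[b,\infty)$, Lemma 1 applies with $J=\{b\}$. It shows that $W$ meets every $O_M$. ∎

#### 4.5.5. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* – For $0\le t\le1$, put $v_t=(1-t)v+tw_1$ and $s(t)=(\beta,v_t)\in\Sigma$. Let $S^t$ be the corresponding survival function. Since $S^t(y)=\int_y^\infty(\beta+v_t)S^t$,

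$$\beta_{F_{s(t)}}(y)-\beta=\int_y^\infty v_tS^t\Big/\int_y^\infty S^t .$$

For $y\in J$, the two terms of $v_t$ have the same sign on the range of integration. Moreover $S^t\ge e^{-4}$ on $[0,1]$, and the denominator is at most $1$. Hence

$$|\beta_{F_{s(t)}}(y)-\beta|\ge ct\quad(y\in J),\qquad c=e^{-4}\int_{y_1}^1|w_1|>0. \tag{15}$$

The hazard rates of $s(t)$ and $s$ differ by at most $2t$, and only on $[0,1]$. The logarithm of the ratio of their densities is therefore bounded by $4t$, and their $\chi^2$ divergence is at most $Ct^2$.

Take $t=\theta/\sqrt n$ with $\theta$ fixed. For $m\le n$, the Cauchy–Schwarz inequality gives

$$\mathbb P_{s(t)}(A_m)\le e^{C\theta^2/2}\,\mathbb P_s(A_m)^{1/2}.$$

By Jensen's inequality, $n^{-1}\sum_{m\le n}\mathbb P_{s(t)}(A_m)\to0$. Outside $A_m$, (15) gives

$$\sqrt m\,|T_m-\beta|\ge c\theta\sqrt{m/n}-1-\sqrt m\,\sup_J|\beta_m-\beta_{F_{s(t)}}| .$$

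Let $\eta=1/(4M)$. By the uniform version of (12), there is $M'$, not depending on $\theta$, such that the last term is at most $M'$ with probability at least $1-\eta$, for all large $m$. Choose $\theta$ with $c\theta\sqrt\eta>M+M'+1$. Keeping only the indices $m\ge\eta n$, we get

$$\liminf_{n\to\infty}\frac1n\sum_{m\le n}\mathbb P_{s(\theta/\sqrt n)}\big(\sqrt m\,|T_m-\beta|>M\big)\ge1-2\eta>1-\frac1M .$$

So $s(\theta/\sqrt n)\in O_M$ for large $n$, and these points converge to $s$. ∎

*Proof of Lemma 2.* – We follow Blyth's method. Put $\rho_c(x)=\mathbb E\,\ell(x+\sqrt c\,Z)$. The loss is a mixture of the indicators $1_{\{|x|>z\}}$, $z\ge0$, with positive mass on $z>0$. Hence $\rho_c(x)>\rho_c(0)$ for every $x\ne0$ in $[-\infty,\infty]$.

Integrate the hypothesis against the law $\mathcal N(0,A^2)$ for $t$, and put $c=A^2/(1+A^2)$. Under the resulting joint law, $Z$ is $\mathcal N(0,1+A^2)$, the conditional law of $L$ given $Z$ is unchanged, and $t$ given $(L,Z)$ is $\mathcal N(cZ,c)$. The density of $\mathcal N(0,1+A^2)$ with respect to $\mathcal N(0,1)$ is at least $(1+A^2)^{-1/2}$. Therefore

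$$(1+A^2)^{-1/2}\,\mathbb E\big[\rho_c(L-cZ)-\rho_c(0)\big]\le\rho_1(0)-\rho_c(0)=O(A^{-2}).$$

The last estimate holds because $c\mapsto\rho_c(0)$ is smooth, by polynomial growth of $\ell$. Let $A\to\infty$. Fatou's lemma gives $\mathbb E[\rho_1(L-Z)-\rho_1(0)]\le0$, so $L=Z$ almost surely. ∎

### 4.6. Proof of Theorem 4

*(a) implies (b) and (c).* For $x>0$, define the continuous seminorm

$$\psi_x(v)=\min_{c\in\mathbb R}\ \max_{0\le x'\le x}\Big|\int_{-x'}^0(v-c)\Big| .$$

It vanishes only if $v$ is constant on $[-x,0]$. For $j\ge1$, the functions of $K$ whose oscillation on $[-j,0]$ is at least $1/j$ form a compact set. By quasi-analyticity, $\psi_x$ is positive on this set, so it has a positive minimum $\varphi_j(x)$ there. We take $\varphi_j=1$ if the set is empty, and we put $\varphi_0(x)=x$.

By a diagonal argument, there is a sequence $\delta_n\downarrow0$ such that, for each $j$, $\varphi_j(\delta_n)\ge n^{-1/4}$ for all large $n$. Choose $\varepsilon_n\downarrow0$ satisfying (2) and $\delta_n=o(\varepsilon_n)$. This choice depends only on $K$ and $(\lambda_n)$.

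Let $F\in\mathcal P(K)$. If $F$ is a pure Pareto law, then $p=p_n=p_n^+=1$.

Otherwise $u>0$ and $\alpha$ is not identically $\beta$ on $[0,u]$. By quasi-analyticity it is not identically $\beta$ on any interval $[u-x,u]$, so $\tau=u$. There are $j\ge0$ and $c_F>0$ such that

$$\max_{0\le x'\le x}\Big|\int_{\tau-x'}^\tau(\alpha-\beta)\Big|\ge c_F\,\varphi_j(x),\qquad 0<x<\tau. \tag{16}$$

If $\alpha$ is constant on $[0,\tau]$, this holds with $j=0$. If it is not, apply the definition of $\varphi_j$ to $v(\cdot+\tau)\in K$, with $j$ large enough.

Put $r_0(t)=Q(t)+\gamma\log t-a_0$. This function vanishes at $p/2$, and

$$r_0\big(S(\tau-x')\big)=\gamma\int_{\tau-x'}^\tau(\alpha-\beta).$$

For $p\le t<q$, the definition of $\Delta$ gives

$$|r_0(t)|=|r_0(t)-r_0(p/2)|\le3\Delta(q)/\sqrt p .$$

By (16), for all large $n$, every $q>S(\tau-\delta_n)$ therefore satisfies

$$\Delta(q)\ge\tfrac13\gamma c_F\sqrt p\;n^{-1/4}>\lambda_n^2/\sqrt n .$$

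Consequently

$$p\le p_n\le p_n^+\le S(\tau-\delta_n)=p\,(1+o(\varepsilon_n)).$$

In both cases $\mathcal E$ is finite, and Theorem 2 gives (b). Moreover, (7) and (9) give $U_{(\hat k+1)}=p\,(1+O_P(\varepsilon_n))$. By (11), $\hat x_1-x_1=O_P(\varepsilon_n)$, which is (c).

*(b) implies (d), (e) and (f).* Use $\hat x_1$, $\hat\beta$ and the interval $\hat\beta(1\pm z/\sqrt{\hat k})$, together with $\hat k/n\to p$.

*(c) implies (d).* Add $\sqrt{r_n}$ to the estimator of $x_1$. The new threshold is consistent, and it exceeds $x_1$ with probability tending to one. Since $\beta_F(y)=\beta$ for $y\ge\tau$, (12) shows that its Hill estimator is $\sqrt n$-consistent.

*Each of (d), (e) and (f) implies (a).* Suppose that $K$ is not quasi-analytic. Then (d) contradicts Theorem 3(a). Let $T_n$ be the estimator in (e), or the midpoint of the interval in (f). For every $F\in\mathcal P(K)$ and every $\kappa\in(0,1)$,

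$$\limsup_{n\to\infty}\mathbb P\big(\kappa\sqrt{np}\,|T_n-\beta|/\beta>z\big)\le\mathbb P(|Z|>z).$$

This contradicts Theorem 3(c) for the loss $1_{\{|x|>z\}}$. ∎
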